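\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{importedlemma}[theorem]{Imported Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{mainagain}{Theorem \ref{thm:main} Restated}
\newtheorem*{varagain}{Theorem \ref{thm:var} Restated}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PH}{\text{Poly-Hutch++}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Hutch++ Beyond Quadratics:\\ Optimal Gaussian Integration of Convex Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace of a positive semidefinite (PSD) matrix $A$ is the Gaussian mean of $x^TAx$, and a matrix-vector product is a gradient of this polynomial. Read this way, the Hutch++ algorithm of Meyer, Musco, Musco, and Woodruff integrates a nonnegative quadratic form to relative error $\eps$ with $O(1/\eps)$ gradients in any dimension, while Monte Carlo needs order $1/\eps^2$ samples. We ask whether this speedup survives in higher degree, where nonnegativity and convexity are no longer equivalent. We show that it survives under convexity. For every fixed $k$, the Gaussian mean of a nonnegative convex polynomial of degree $2k$ can be estimated with $O(\eps^{-2k/(k+1)})$ value and gradient queries, independently of the dimension, and we prove a matching lower bound for all adaptive algorithms. Nonnegativity alone gives no speedup: already the square of a quadratic form requires $\Omega(1/\eps^2)$ queries. The algorithm is a recursive form of Hutch++. Its analysis rests on a new inequality that bounds the variance of a convex polynomial using only its mean gradient and mean Hessian.
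\end{abstract}

\section{Introduction}
Let $f$ be an unknown polynomial on $\R^d$ of degree at most $2k$. A \emph{query} at a point $x$ returns $f(x)$ and $\nabla f(x)$. We wish to approximate
\[
\mu(f)=\E f(g),\qquad g\sim\mathcal N(0,I_d),
\]
to relative error $\eps$, with a number of queries that does not grow with $d$. Throughout, $k$ is fixed, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $k$ only.

For $f(x)=x^TAx$ with $A$ symmetric, this is implicit trace estimation: a query reveals $Ax$, and $\mu(f)=\tr(A)$. If $f(x)=T(x,\dots,x)$ for a symmetric tensor $T$ of order $2k$, a query is the tensor-vector product $T(x,\dots,x,\cdot)$, and $\mu(f)$ is a multiple of the full trace of $T$:
\[
\mu(f)=(2k-1)!!\sum_{i_1,\dots,i_k}T_{i_1i_1\cdots i_ki_k}.
\]
Many natural integrands are convex. Examples are the regression loss $\sum_i(a_i^Tx-b_i)^{2k}$, the moment form $\E_X(X^Tx)^{2k}$ of a random vector $X$, and $\tr((B_0+\sum_ix_iB_i)^{2k})$ for symmetric $B_i$, whose mean is a moment of a Gaussian random matrix. Convexity is affine invariant, so our results apply to any known Gaussian measure.

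\subsection{The Monte Carlo Estimator}
The standard method averages $f$ over $m$ independent Gaussian vectors. In degree two this is the estimator of Girard and Hutchinson \cite{Gir87,Hut90}. For $f\ge0$, hypercontractivity gives $\Var f(g)\le 9^{2k}\mu(f)^2$, so $m=O(1/\eps^2)$ suffices in every dimension. Using function values alone, this cannot be improved even for PSD quadratic forms \cite{WWZ14}.

With gradients it can. Hutch++ \cite{MMMW21} finds a subspace that captures the large eigenvalues of $A$, computes the trace there exactly, and samples only in the orthogonal complement. It uses $O(1/\eps)$ queries when $A$ is PSD. This hypothesis says that $x^TAx$ is nonnegative, and equally that it is convex. From degree four on, these are different conditions. Does either of them allow us to beat Monte Carlo?

\subsection{Our results}
We determine the query complexity under each condition in every degree. The upper bound comes from the following algorithm. We state it for even polynomials, since replacing $f$ by its even part $\frac12(f(x)+f(-x))$ preserves $\mu(f)$ and doubles the cost of a query. We write $\partial_q^2p=q^T(\nabla^2p)q$.

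\begin{algorithm}[H]
\caption{$\PH_j(p)$}\label{alg:main}
{\bfseries input}: Query oracle for an even polynomial $p$ on $\R^d$ of degree at most $2j$. Integer $r\ge1$.\\
{\bfseries output}: Estimate of $\mu(p)$.
\begin{algorithmic}[1]
\STATE If $j=0$, {\bfseries return} $p(0)$.
\STATE Draw $J$ uniformly from $\{r,\dots,2r-1\}$. Set $J\leftarrow\min(J,d)$ and $P\leftarrow I$.
\STATE Repeat $J$ times: draw a fresh Gaussian $g$, let $u$ be $P\nabla p(Pg)$ scaled to unit length, and set $P\leftarrow P-uu^T$. (If $P\nabla p(Pg)=0$, use any unit vector in $\range(P)$.)
\STATE Draw a uniformly random orthonormal basis $q_1,\dots,q_J$ of $\range(I-P)$, and define
\[
p_i(x)=\int_0^1 t\,(\partial_{q_i}^2p)\big(Px+t(I-P)x\big)\,dt .
\]
\STATE Draw fresh Gaussians $g_1,\dots,g_{r^j}$ and {\bfseries return} $\frac1{r^j}\sum_{\ell=1}^{r^j}p(Pg_\ell)+\sum_{i=1}^J\PH_{j-1}(p_i)$.
\end{algorithmic}
\end{algorithm}

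\noindent Recursive calls use the same $r$ and independent randomness. A query to $p_i$ can be answered exactly with $O(1)$ queries to $p$ by interpolation. When $p=x^TAx$, each $p_i$ is the constant $q_i^TAq_i$, and line 5 is the Hutch++ formula.

\begin{theorem}\label{thm:main}
Let $f$ be a nonnegative convex polynomial of degree at most $2k$, and let $\eps\in(0,1)$. Run Algorithm \ref{alg:main} on the even part of $f$ with $j=k$ and a suitable $r=O(\eps^{-2/(k+1)})$. It makes $O(\eps^{-2k/(k+1)})$ queries and returns an unbiased estimate $Z$ which, with probability at least $2/3$, satisfies
\[
(1-\eps)\mu(f)\le Z\le(1+\eps)\mu(f).
\]
\end{theorem}

The median of $O(\log(1/\delta))$ runs succeeds with probability $1-\delta$. In Section \ref{sec:lower} we prove that the query bound is optimal up to a constant, and that convexity cannot be weakened to nonnegativity. In large dimension the complexities are as follows.
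\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
homogeneous $f$ & degree 2 (known) & degree 4 & degree 6 & degree $2k\ge4$\\\hline
convex & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-4/3})$ & $\Theta(\eps^{-3/2})$ & $\Theta(\eps^{-2k/(k+1)})$\\
nonnegative & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-2})$
\end{tabular}
\end{center}
We also give a guarantee for arbitrary polynomials, in terms of a seminorm that reduces to the nuclear norm in degree two (Theorem \ref{thm:general}).

The main difficulty is to show that a few directions account for the variance of a convex polynomial. For quadratic forms this follows from $\|A\|_F^2\le\|A\|_2\tr(A)$. We prove that the same bound controls the variance in every degree, with the mean Hessian in the role of $A$.

\begin{theorem}\label{thm:var}
Let $p$ and $h$ be polynomials of degree at most $2k$ such that $h+p$ and $h-p$ are convex, and let $A=\E\nabla^2h(g)$. For a constant $C_k$ depending only on $k$,
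\[
\Var p(g)\le\|\E\nabla p(g)\|^2+C_k\|A\|_2\tr(A).
\]
In particular, if $p$ is convex then this holds with $A=\E\nabla^2p(g)$.
\end{theorem}

Thus the Hermite coefficients of order two of a convex polynomial control all those of higher order, with no dependence on the dimension. The proof, in Section \ref{sec:variance}, uses an estimate of the kind known in quantum information as monogamy of entanglement.

Our results concern queries. Algorithm \ref{alg:main} uses $O(dr^{k+1})=O(d/\eps^2)$ further arithmetic operations, as Hutch++ does. The constants in our proofs grow quickly with $k$, and we report no experiments.

\subsection{Prior Work}
\textbf{Upper bounds.} The closest work is \cite{MMMW21}, which gives the quadratic case of Theorems \ref{thm:main} and \ref{thm:general} and the plan of deflating before sampling. Later estimators such as Nystr\"om++ \cite{PCK22} and XTrace \cite{ETW24} improve on it for matrices; see \cite{EKN26} for a recent survey. Hutchinson's estimator has been extended to higher-order differential operators \cite{HSKK24} and to the diagonal of a tensor \cite{VPK25}, at the Monte Carlo rate. Gradient-based control variates can beat that rate in a fixed dimension \cite{OGC17}, while deterministic integration of general convex functions from their values suffers from the curse of dimensionality \cite{HNW11}. We know of no earlier dimension-free bound of $o(1/\eps^2)$, even for convex quartics.

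\medskip\noindent\textbf{Lower bounds.} For matrices, $\Omega(1/\eps)$ products are necessary in the PSD case (see \cite{MMMW21,EKN26}). Woodruff, Zhang, and Zhang \cite{WZZ22} use Gaussian matrices to show that error $\eps\|A\|_F$ requires $\Omega(1/\eps^2)$ adaptive products for general $A$. Our bound for nonnegative polynomials squares an instance of that kind. Our bound for convex polynomials combines Gaussian conditioning with a quantitative form of Stroud's bound on the number of nodes of a cubature rule \cite{Str60}.

\medskip\noindent\textbf{Other ingredients.} Bounding the variance outside a subspace by the gradient covariance is the basis of the active subspace method \cite{CDW14}. Our potential argument for deflation resembles the analysis of randomly pivoted Cholesky \cite{CETW25}. Writing a polynomial as a difference of convex polynomials is studied in \cite{AH18}. De, Nadimpalli, and Servedio \cite{DNS22} relate the variance of the indicator of a symmetric convex set to its Hermite coefficients of order two, in the same spirit as Theorem \ref{thm:var}. Lemma \ref{lem:monogamy} is a Gaussian relative of the monogamy games of \cite{TFKW13}, and its Cauchy--Schwarz step is a form of the operator inequality of Lin, Kim, and Hsieh \cite{LKH23}. The induction in Lemma \ref{lem:dominated} was suggested by the existence of pendant pairs for symmetric submodular functions \cite{Que98}.

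\section{Preliminaries}
\textbf{Notation.} We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $k$. The Euclidean, spectral, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_F$, and $\preceq$ is the PSD order. Projections are orthogonal. A tensor of order $n$ is identified with a multilinear form in $n$ vectors, which we call its slots. The vectors $g,g_1,g_2,\dots$ are independent standard Gaussians. A \emph{form} is a homogeneous polynomial, and $\mathcal P_k$ is the space of even polynomials of degree at most $2k$.

\medskip\noindent\textbf{Gaussian polynomials.} We use the Hermite expansion and hypercontractivity in the following standard forms.

\begin{importedlemma}[See {\cite[Chapter 2]{NP12}}]\label{lem:gauss}
Let $p:\R^d\to\R$ and $y:\R^d\to\R^N$ be polynomials of degree at most $D$.
\begin{enumerate}
\item[(a)] $\Var p(g)=\sum_{n=1}^D\frac1{n!}\|\E\nabla^np(g)\|_F^2$.
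\item[(b)] $\Var p(g)\le\E\|\nabla p(g)\|^2\le D\Var p(g)$.
\item[(c)] $\E\|y(g)\|^4\le9^D(\E\|y(g)\|^2)^2$. Hence, by H\"older's inequality, $\E p(g)^2\le9^D(\E|p(g)|)^2$.
\end{enumerate}
\end{importedlemma}
For a projection $P$, Gaussian integration by parts gives
\begin{equation}\label{eq:heat}
\frac d{dt}\E p\big(Pg+t(I-P)g\big)=t\,\E\tr\Big((I-P)\,\nabla^2p\big(Pg+t(I-P)g\big)\Big).
\end{equation}

\noindent\textbf{Interpolation.} Univariate polynomials $\phi$ of degree at most $2k$ form a finite-dimensional space, so
\begin{equation}\label{eq:markov}
|\phi'(1)|+|\phi(2)|\lesssim\max_{0\le t\le1}|\phi(t)|.
\end{equation}
Also, every linear functional on polynomials of bounded degree in a fixed number of variables is a finite linear combination of evaluations at points of the unit ball. Applying this to $\phi\mapsto\phi''(0)$ and symmetrizing, we obtain nodes $t_\alpha\in[0,1]$ and weights $c_\alpha$, depending only on $k$, such that
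\begin{equation}\label{eq:stencil}
\partial_y^2p(x)=\sum_\alpha c_\alpha\big(p(x+t_\alpha y)+p(x-t_\alpha y)\big)\qquad\text{for all }p\in\mathcal P_k\text{ and }x,y\in\R^d.
\end{equation}

\section{Complexity Analysis}\label{sec:upper}
We first explain the exponent. Suppose $p$ is convex and nonnegative, with $\mu(p)=1$. After about $r$ directions have been removed, a single sample $p(Pg)$ has variance $O(1/r)$, so the average of $r^k$ samples has variance $O(r^{-k-1})$. The rest of $\mu(p)$ is a sum of about $r$ means of polynomials of degree $2k-2$, each of size about $1/r$. By induction, each of these costs $O(r^{k-1})$ queries and contributes variance $O(r^{-2}\cdot r^{-k})$. In total, $O(r^k)$ queries give variance $O(r^{-k-1})$.

Second derivatives of a convex polynomial need not be convex, so the induction requires a notion of size for arbitrary polynomials.

\begin{definition}
An \emph{envelope} of $p\in\mathcal P_k$ is a polynomial $h\in\mathcal P_k$ such that $h(0)=0$ and both $h+p$ and $h-p$ are convex. Let $\|p\|_*$ be the infimum of $\mu(h)$ over all envelopes of $p$.
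\end{definition}

A large multiple of $\|x\|^2+\|x\|^{2k}$ is always an envelope, and $\|\cdot\|_*$ is a seminorm on $\mathcal P_k$. Every envelope is convex and even, hence nonnegative. For $k=1$ and symmetric $A$, we have $\|x^TAx\|_*=\min\{\tr(B):B\succeq\pm A\}$, the nuclear norm of $A$. Envelopes appear only in the analysis, and $k$ stays fixed as the recursion lowers the degree of $p$.

\begin{theorem}\label{thm:general}
Let $0\le j\le k$, and let $p$ be any even polynomial of degree at most $2j$. Algorithm \ref{alg:main} makes $O(r^j)$ queries, and its output $Z$ satisfies
\[
\E Z=\mu(p)\qquad\text{and}\qquad\Var Z\lesssim\frac{\|p\|_*^2}{r^{j+1}}.
\]
If $r\ge d$, then $Z=\mu(p)$.
\end{theorem}

The proof needs one lemma for each term in line 5. The first concerns deflation. Beyond degree two, restricting a polynomial to a subspace changes its mean Hessian on that subspace, so removing one direction can create variance in others. This is why the algorithm removes directions one at a time and stops at a random step.

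\begin{lemma}\label{lem:deflate}
Let $p\in\mathcal P_k$, and let $I=P_0,P_1,\dots,P_d=0$ be the projections obtained by repeating the step in line 3 a total of $d$ times. Then
\[
\sum_{i=0}^{d-1}\E\big[\Var_g p(P_ig)\big]\lesssim\|p\|_*^2 .
\]
\end{lemma}

\begin{proof}
Fix an envelope $h$ and put $\Phi(P)=\E_gh(Pg)\ge0$. We first show that
\begin{equation}\label{eq:step}
\sigma^2:=\Var p(g)\lesssim\Phi(P_0)\,\E\big[\Phi(P_0)-\Phi(P_1)\big].
\end{equation}
Let $A=\E\nabla^2h(g)$, which is PSD. For any projection $P$, the polynomial $\phi(t)=\E h(Pg+t(I-P)g)$ is even and convex, so it is nondecreasing on $[0,1]$. By \eqref{eq:heat}, and by \eqref{eq:markov} applied to $\phi-\phi(0)$,
\begin{equation}\label{eq:drop}
0\le\tr((I-P)A)=\phi'(1)\lesssim\Phi(I)-\Phi(P).
\end{equation}

We may now assume $\sigma>0$. Let $y=\nabla p(g)$ and $\Sigma=\E yy^T$. For $s>0$, let $Q$ project onto the eigenvectors of $A$ with eigenvalue at most $s$, so that $I-Q\preceq A/s$. Define $\bar p(x)=\E p(Qx+(I-Q)g)$, and define $\bar h$ in the same way. Then $\bar h\pm\bar p$ are convex and $\E\nabla^2\bar h(g)=QAQ$. Since $\bar p$ is even, $\E\nabla\bar p(g)=0$, and Theorem \ref{thm:var} gives $\Var\bar p(g)\lesssim s\tr(A)$. By the law of total variance, and Imported Lemma \ref{lem:gauss}(b) applied conditionally on $Qg$,
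\[
\sigma^2\le\Var\bar p(g)+\E\|(I-Q)y\|^2\lesssim s\tr(A)+\frac{\tr(A\Sigma)}s .
\]
Optimizing over $s$ gives
\begin{equation}\label{eq:align}
\sigma^4\lesssim\tr(A)\tr(A\Sigma),
\end{equation}
and in particular $\tr(A\Sigma)>0$.

The first direction removed by the algorithm is a unit vector $u$ with $y=\|y\|u$. By Cauchy--Schwarz, and Imported Lemma \ref{lem:gauss}(c) for $y$ and $A^{1/2}y$,
\[
\tr(A\Sigma)^2=(\E y^TAy)^2\le\E[u^TAu]\cdot\E\big[\|y\|^2\,y^TAy\big]\lesssim\E[u^TAu]\cdot\tr(\Sigma)\tr(A\Sigma).
\]
Since $\tr(\Sigma)\le2k\sigma^2$, we get $\tr(A\Sigma)\lesssim\sigma^2\E[u^TAu]$. With \eqref{eq:align}, this yields $\sigma^2\lesssim\tr(A)\E[u^TAu]$. Applying \eqref{eq:drop} with $P=0$ and with $P=I-uu^T$ proves \eqref{eq:step}.

Now condition on $P_i$. The restriction of $h$ to $\range(P_i)$ is an envelope of the restriction of $p$, and the next step of the algorithm is its first step for this restriction. Therefore $\Phi(P_{i+1})\le\Phi(P_i)\le\mu(h)$, and
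\[
\Var_gp(P_ig)\lesssim\mu(h)\,\E\big[\Phi(P_i)-\Phi(P_{i+1})\mid P_i\big].
\]
After taking expectations, the sum of the right-hand sides telescopes to $\mu(h)^2$. Take the infimum over $h$.
\end{proof}

The second lemma shows that a random basis divides the rest of the problem evenly.

\begin{lemma}\label{lem:split}
Let $p\in\mathcal P_k$ have degree at most $2j$, where $j\ge1$. Fix a projection $P$ such that $I-P$ has rank $J\ge1$, and define $p_1,\dots,p_J$ as in line 4. Each $p_i$ is even, has degree at most $2j-2$, and can be queried using $O(1)$ queries to $p$. Moreover,
\[
\mu(p)=\E_gp(Pg)+\sum_{i=1}^J\mu(p_i)\qquad\text{and}\qquad\E\|p_i\|_*^2\lesssim\frac{\|p\|_*^2}{J^2}.
\]
\end{lemma}

\begin{proof}
The claims on parity and degree are immediate, and the identity is \eqref{eq:heat} integrated over $[0,1]$. The integrand defining $p_i$ is a polynomial of bounded degree in $t$, so the integral is a fixed finite sum. By \eqref{eq:stencil}, $p_i(x)$ is then a linear combination of $O(1)$ terms $p(Lx+b)$ with known $L$ and $b$. This gives both its value and its gradient.

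For the last claim, fix an envelope $h$ of $p$. Let $\kappa=\E\|(I-P)g\|\ge\sqrt{J/2}$ and $y=\kappa q_i$. With the nodes and weights of \eqref{eq:stencil}, define
\[
h_y(x)=\sum_\alpha|c_\alpha|\big(h(x+t_\alpha y)+h(x-t_\alpha y)\big),\qquad
\tilde h(x)=\kappa^{-2}\int_0^1t\,h_y\big(Px+t(I-P)x\big)\,dt .
\]
Both are even and nonnegative. The polynomials $h_y\pm\partial_y^2p$ are sums of convex functions, so $\tilde h\pm p_i$ are convex. Hence $\tilde h-\tilde h(0)$ is an envelope of $p_i$, and $\|p_i\|_*\le\mu(\tilde h)$.

For $0\le t\le1$, a standard Gaussian can be written as $Pg+t(I-P)g$ plus an independent centered vector. Jensen's inequality thus gives $\mu(\tilde h)\le\kappa^{-2}\mu(h_y)$. Since $0\le h(tx)\le h(x)$ for $|t|\le1$, \eqref{eq:markov} gives $h(2x)\lesssim h(x)$. Therefore
\[
h(x\pm t_\alpha y)\le\tfrac12h(2x)+\tfrac12h(2y)\lesssim h(x)+h(y),
\qquad\text{and so}\qquad
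\|p_i\|_*\lesssim\frac{\mu(h)+h(y)}J .
\]
Finally, $q_i$ is uniform on the unit sphere of $\range(I-P)$. So $y$ has the law of the conditional expectation of $g$ given the direction of $(I-P)g$. As $h^2$ is convex, Jensen's inequality and Imported Lemma \ref{lem:gauss}(c) give $\E h(y)^2\le\E h(g)^2\lesssim\mu(h)^2$. Take the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We use induction on $j$, the case $j=0$ being trivial. There are at most $k$ steps, so the constants depend only on $k$. The number of queries satisfies $m_j\le2r+r^j+O(r)\,m_{j-1}$, which gives $m_j=O(r^j)$.

Condition on $J$, $P$, and $q_1,\dots,q_J$. The terms in line 5 are then independent. By induction and Lemma \ref{lem:split}, their means sum to $\mu(p)$. Hence $\E Z=\mu(p)$, and $\Var Z$ is the expected conditional variance:
\[
\Var Z\lesssim\frac1{r^j}\,\E\big[\Var_gp(Pg)\big]+\frac1{r^j}\,\E\sum_{i=1}^J\|p_i\|_*^2 .
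\]
If $r\ge d$, then $P=0$ and the recursive calls are exact, so $Z=\mu(p)$. Otherwise $J\ge r$, and Lemma \ref{lem:split} bounds the second expectation by $O(\|p\|_*^2/r)$. For the first, $P=P_J$, where $J$ is independent of the sequence in Lemma \ref{lem:deflate} and takes each value below $d$ with probability at most $1/r$. The value $J=d$ contributes nothing. So this expectation is also $O(\|p\|_*^2/r)$.
\end{proof}

\begin{mainagain}
For a nonnegative convex polynomial $f$ of degree at most $2k$, Algorithm \ref{alg:main} uses $O(\eps^{-2k/(k+1)})$ queries to return an unbiased estimate $Z$ with $\Pr[\,|Z-\mu(f)|\le\eps\mu(f)\,]\ge2/3$.
\end{mainagain}

\begin{proof}
The even part $p$ of $f$ is convex, so $p-p(0)$ is an envelope of $p$. Since $p(0)\ge0$, we have $\|p\|_*\le\mu(f)$. Apply Theorem \ref{thm:general} with $r=\lceil C\eps^{-2/(k+1)}\rceil$ for a large constant $C$, and then Chebyshev's inequality.
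\end{proof}

\section{Lower Bounds}\label{sec:lower}
Our lower bounds hold for randomized algorithms that choose real query points adaptively and have unlimited computation. Taking $r=d$ in Theorem \ref{thm:general} computes $\mu(f)$ exactly with $O(d^k)$ queries, so the next bound is tight for all $d$ and $\eps$.

\begin{theorem}\label{thm:lowerconvex}
Let $k\ge1$ and $\eps\in(0,1)$. An algorithm that estimates $\mu(f)$ to relative error $\eps$ with probability at least $2/3$, for every convex form $f$ of degree $2k$ on $\R^d$, must make $\Omega(\min\{d^k,\eps^{-2k/(k+1)}\})$ queries.
\end{theorem}

\begin{theorem}\label{thm:lowersquare}
Let $k\ge2$, let $\eps$ be sufficiently small, and let $d\ge1/\eps^2$. An algorithm that estimates $\mu(f)$ to relative error $\eps$ with probability at least $2/3$, whenever $f$ is the square of a form of degree $k$ on $\R^d$, must make $\Omega(1/\eps^2)$ queries.
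\end{theorem}

Both theorems reduce to estimating the mean of a random form.

\begin{lemma}\label{lem:random}
Let $G$ be a tensor of order $2k$ on $\R^n$ with independent $\mathcal N(0,1)$ entries. Let $W(x)=\langle G,x^{\otimes2k}\rangle$ and $N=\binom{n+k-1}k$. If an algorithm makes $m\le N/2$ queries to $W$ and outputs $Z$, then
\[
\Pr\big[\,|Z-\mu(W)|\le\sqrt N/10\,\big]\le1/8 .
\]
\end{lemma}

\begin{proof}
Fix the algorithm's randomness, and let $x_1,\dots,x_m$ be its queries. Let $\mathcal K_i$ be the space of tensors $H$ for which $\langle H,x^{\otimes2k}\rangle$ and its gradient vanish at $x_1,\dots,x_i$. Given the first $i$ answers, $G$ is a known tensor plus a standard Gaussian element of $\mathcal K_i$. Indeed, given the earlier answers, answer $i$ is a fixed linear map of $G$ whose kernel within $\mathcal K_{i-1}$ is $\mathcal K_i$, so the claim follows by induction.

Given all the answers, $\mu(W)=\langle G,\E g^{\otimes2k}\rangle$ is therefore Gaussian. Its standard deviation is at least $\langle H,\E g^{\otimes2k}\rangle/\|H\|_F$ for every nonzero $H\in\mathcal K_m$.

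The symmetric tensors of order $k$ form a space of dimension $N$. Let $S_1,\dots,S_L$ be an orthonormal basis of those orthogonal to $x_1^{\otimes k},\dots,x_m^{\otimes k}$, so that $L\ge N/2$. Put $s_\ell(x)=\langle S_\ell,x^{\otimes k}\rangle$ and $H=\sum_\ell S_\ell\otimes S_\ell$. Then $\|H\|_F=\sqrt L$. The form of $H$ is $\sum_\ell s_\ell^2$, which vanishes together with its gradient at each $x_i$, so $H\in\mathcal K_m$. Since $\nabla^ks_\ell=k!\,S_\ell$, Imported Lemma \ref{lem:gauss}(a) gives $\E s_\ell(g)^2\ge k!\ge1$. The conditional standard deviation is thus at least $\sqrt L\ge\sqrt{N/2}$. An interval of length $\sqrt N/5$ then has conditional probability at most $1/(5\sqrt\pi)<1/8$.
\end{proof}

In both proofs below, a polynomial in fewer than $d$ variables is regarded as a polynomial on $\R^d$.

\subsection{Convex forms}
\begin{proof}[Proof of Theorem \ref{thm:lowerconvex}]
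Take $G$ and $W$ as in Lemma \ref{lem:random}. Let $\gamma$ be the maximum of $|G(v_1,\dots,v_{2k})|$ over unit vectors. Restricting the $v_i$ to a $\frac1{4k}$-net of the sphere, of size at most $(9k)^n$, loses at most a factor of two. A union bound therefore gives $\gamma\le K\sqrt n$ with probability at least $0.9$, for some $K$ depending only on $k$. Set
\[
f(x)=\|x\|^{2k}+\frac{W(x)}{2kK\sqrt n}.
\]
The Hessian of $\|x\|^{2k}$ is at least $2k\|x\|^{2k-2}I$, while $\|\nabla^2W(x)\|_2\le2k(2k-1)\gamma\|x\|^{2k-2}$. So when $\gamma\le K\sqrt n$, the form $f$ is convex and $0\le f\le2\|x\|^{2k}$, whence $\mu(f)\lesssim n^k$.

One query to $W$ answers a query to $f$. With probability at least $0.9\cdot\frac23$, the algorithm thus gives an estimate of $\mu(W)$ with error $O(\eps n^{k+1/2})$. Since $N\ge n^k/k!$, this error is at most $\sqrt N/10$ when
\[
n=\min\big\{d,\lfloor(c/\eps)^{2/(k+1)}\rfloor\big\}
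\]
for a small constant $c$. If $\eps\le c$, then $n\ge1$, and Lemma \ref{lem:random} forces more than $N/2=\Omega(n^k)$ queries. If $\eps>c$, it suffices to note that at least one query is needed.
\end{proof}

\subsection{Nonnegative forms}
\begin{proof}[Proof of Theorem \ref{thm:lowersquare}]
We use Lemma \ref{lem:random} in degree two, where $G$ is an $n\times n$ matrix, $N=n$, and $w:=\mu(W)=\tr(G)\sim\mathcal N(0,n)$. Take $n=\lfloor(1200\eps)^{-2}\rfloor$. Let $M=I+\frac12(G+G^T)$ and, with one extra variable $z$, let
\[
f(x,z)=\big(z^{k-2}\,x^TMx\big)^2 .
\]
One query to $W$ answers a query to $f$. Up to a known positive factor, $\mu(f)$ equals $Y=\tr(M)^2+2\|M\|_F^2$. The variable $\chi=\|\frac12(G+G^T)\|_F^2$ is chi-squared with $n(n+1)/2$ degrees of freedom, and expanding gives
\[
Y=2n^2+3n+(2n+4)w+R,\qquad R=w^2+2(\chi-\E\chi).
\]
We have $\E|R|\le4n$ and $\E Y\le6n^2$. By Markov's inequality, with probability at least $0.9$ both $|R|\le80n$ and $Y\le120n^2$. In that case, an estimate of $Y$ with relative error $\eps$ determines $w$ to within $60\eps n+40$, which is at most $\sqrt n/10$ for small $\eps$. This succeeds with probability at least $0.9\cdot\frac23$, so Lemma \ref{lem:random} forces more than $n/2$ queries.
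\end{proof}

\section{Variance Analysis}\label{sec:variance}
It remains to prove Theorem \ref{thm:var}. Two applications of the Poincar\'e inequality bound the variance of an even polynomial by $\E\|\nabla^2p(g)\|_F^2$, and we need to move the expectation inside the norm. Positivity of the Hessian does not by itself allow this. The PSD matrix $gg^T/d$ has Frobenius norm about $1$, although its mean is $I/d$, because its large eigenvector moves with $g$.

We use the additional fact that higher derivatives are symmetric, so that convexity constrains every pair of their slots. We insert Gaussian vectors into the slots one at a time. The next lemma shows that one Gaussian vector cannot concentrate a tensor on moving subspaces in two slots at once.

\begin{lemma}\label{lem:monogamy}
Let $\Pi(g)$ and $\Pi'(g)$ be projections on $\R^d$ that depend measurably on $g$, with $\E\Pi\preceq\delta I$ and $\E\Pi'\preceq\delta I$. Then
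\[
\big\|\E[\Pi(g)\otimes\Pi'(g)\otimes gg^T]\big\|_2\le2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Call this matrix $Z$, and let $X=\E[\Pi\otimes I\otimes gg^T]$ and $Y=\E[I\otimes\Pi'\otimes gg^T]$. Then $0\preceq Z\preceq X\preceq I$ and $Z\preceq Y\preceq I$, so
\[
\|Z\|_2^2\le\|Z^{1/2}YZ^{1/2}\|_2=\|Y^{1/2}ZY^{1/2}\|_2\le\|Y^{1/2}XY^{1/2}\|_2\le\|XY\|_2 .
\]
The last step holds because $Y^{1/2}XY^{1/2}$ and $XY$ have the same eigenvalues.

Write $X=\bar X+\tilde X$ with $\bar X=(\E\Pi)\otimes I\otimes I$, and likewise $Y=\bar Y+\tilde Y$. Then $\|\bar X\|_2,\|\bar Y\|_2\le\delta$ and $\|\tilde X\|_2\le1$. From $XY=\bar XY+\tilde X\bar Y+\tilde X\tilde Y$ we get $\|XY\|_2\le2\delta+\|\tilde X\tilde Y\|_2$.

Indexed by the third factor, the blocks of $\tilde X$ and $\tilde Y$ are the symmetric matrices
\[
X_{ab}=\E[(g^{(a)}g^{(b)}-\mathbf 1_{a=b})\,\Pi]\otimes I,\qquad
Y_{ab}=I\otimes\E[(g^{(a)}g^{(b)}-\mathbf 1_{a=b})\,\Pi'],
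\]
where $g^{(a)}$ is coordinate $a$ of $g$. The functions $g^{(a)}g^{(b)}$ for $a<b$, together with $((g^{(a)})^2-1)/\sqrt2$, are orthonormal. So for every vector $v$, Bessel's inequality gives
\[
\sum_{a,b}\|X_{ab}v\|^2\le2\,\E\|(\Pi\otimes I)v\|^2\le2\delta\|v\|^2,
\]
and the same holds for the $Y_{ab}$. Every block of $\tilde X$ commutes with every block of $\tilde Y$. Hence, for block vectors $\xi=(\xi_a)$ and $\zeta=(\zeta_c)$,
\begin{align*}
\langle\xi,\tilde X\tilde Y\zeta\rangle
&=\sum_{a,b,c}\langle\xi_a,X_{ab}Y_{bc}\zeta_c\rangle
=\sum_{a,b,c}\langle Y_{bc}\xi_a,X_{ab}\zeta_c\rangle\\
&\le\Big(\sum_a\sum_{b,c}\|Y_{bc}\xi_a\|^2\Big)^{1/2}\Big(\sum_c\sum_{a,b}\|X_{ab}\zeta_c\|^2\Big)^{1/2}
\le2\delta\|\xi\|\|\zeta\| .
\end{align*}
Thus $\|Z\|_2^2\le4\delta$.
\end{proof}

Next we isolate the property of a derivative tensor that convexity provides. Let $T$ have order $n\ge2$. For distinct slots $a$ and $b$, let $T_{ab}(x,y)$ be the value of $T$ with $x$ in slot $a$, $y$ in slot $b$, and the vector $g_c$ in every other slot $c$.

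\begin{definition}
The tensor $T$ is \emph{dominated} by $(B_1,\dots,B_n)$ if there are PSD-valued polynomial functions $M_1,\dots,M_n$ of $(g_1,\dots,g_n)$, with $\E M_a=B_a$, such that
\[
T_{ab}(x,y)^2\le(x^TM_ax)(y^TM_by)
\]
for all $a\ne b$, all $x,y$, and all values of $g_1,\dots,g_n$.
\end{definition}

This property is preserved by two operations.

\emph{Fixing a slot.} For $n\ge3$, let $T[g]$ be the tensor obtained by putting $g$ in slot $n$. Setting $g_n=g$ in the definition shows that $T[g]$ is dominated by the matrices $B_a(g)=\E[M_a\mid g_n=g]$, for $a<n$.

\emph{Projecting a slot.} Let $T'$ be $T$ with a fixed projection $P$ applied in slot $c$. Then $T'$ is dominated by the same matrices, with $B_c$ replaced by $PB_cP$. To see this, let $\E'$ average over $(I-P)g_c$ only. For $a,b\ne c$, linearity gives $T'_{ab}(x,y)=\E'T_{ab}(x,y)$. Also $T'_{cb}(x,y)=T_{cb}(Px,y)=\E'T_{cb}(Px,y)$. By Cauchy--Schwarz, the matrices $\E'M_a$ for $a\ne c$, together with $P(\E'M_c)P$, satisfy the definition for $T'$.

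In the following bound, one slot of our choice needs no spectral norm estimate. This freedom is what allows the induction to absorb one moving subspace.

\begin{lemma}\label{lem:dominated}
There are constants $K_n$ such that, if $T$ is dominated by $(B_1,\dots,B_n)$, then for every slot $e$,
\[
\|T\|_F^2\le K_n\cdot\max_{a\ne e}\|B_a\|_2\cdot\sum_{a=1}^n\tr(B_a).
\]
\end{lemma}

\begin{proof}
We use induction on $n$, and reorder the slots so that $e=n$. For $n=2$, Cauchy--Schwarz gives $T(x,y)^2\le(x^TB_1x)(y^TB_2y)$. Maximizing over unit $x$ and summing over $y$ in an orthonormal basis gives $\|T\|_F^2\le\|B_1\|_2\tr(B_2)$. So we may take $K_2=1$.

Let $n\ge3$. Fix any $s>\max_{a<n}\|B_a\|_2$, and let $\delta=1/(4n^4)$. For $a<n$, let $\Pi_a(g)$ project onto the eigenvectors of $B_a(g)$ with eigenvalue above $s/\delta$. Then $\Pi_a(g)\preceq(\delta/s)B_a(g)$, so $\E\Pi_a\preceq\delta I$.

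Let $\Pi_a$ act on slot $a$ of $T[g]$. These projections commute. On each of their joint eigenspaces, either at least two of them equal $1$, or all but at most one equal $0$. Therefore, with $a$ and $b$ ranging over $\{1,\dots,n-1\}$,
\begin{equation}\label{eq:cases}
\|T[g]\|_F^2\le\sum_{a<b}\|\Pi_a\Pi_bT[g]\|_F^2+\sum_b\Big\|\prod_{a\ne b}(I-\Pi_a)\,T[g]\Big\|_F^2 .
\end{equation}
The left side has expectation $\|T\|_F^2$. The expectation of a term in the first sum is the quadratic form of $\E[\Pi_a\otimes\Pi_b\otimes gg^T]$, acting on slots $a,b,n$, evaluated at $T$. By Lemma \ref{lem:monogamy}, it is at most $2\sqrt\delta\,\|T\|_F^2=\|T\|_F^2/n^2$. So the first sum has expectation at most $\frac12\|T\|_F^2$.

Now fix $g$ and $b$. By the two operations above, the tensor in the second sum is dominated by $B_b(g)$ in slot $b$ and by $(I-\Pi_a)B_a(g)(I-\Pi_a)$ in each slot $a\ne b$. The latter matrices have spectral norm at most $s/\delta$. The induction hypothesis, with $b$ as the exempt slot, bounds this term by $K_{n-1}(s/\delta)\sum_{a<n}\tr(B_a(g))$. Taking expectations in \eqref{eq:cases}, we obtain
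\[
\|T\|_F^2\le\tfrac12\|T\|_F^2+4n^5K_{n-1}\,s\sum_{a<n}\tr(B_a).
\]
Rearranging and letting $s$ decrease to $\max_{a<n}\|B_a\|_2$ proves the claim with $K_n=8n^5K_{n-1}$.
\end{proof}

\begin{varagain}
Let $p,h$ have degree at most $2k$, with $h\pm p$ convex, and let $A=\E\nabla^2h(g)$. Then $\Var p(g)\le\|\E\nabla p(g)\|^2+C_k\|A\|_2\tr(A)$.
\end{varagain}

\begin{proof}
Fix $2\le n\le2k$, and let $T=\E\nabla^np(g)$, a symmetric tensor. By Imported Lemma \ref{lem:gauss}(a) and Lemma \ref{lem:dominated}, it suffices to show that $T$ is dominated by $(CA,\dots,CA)$ for some $C$ depending only on $k$. The hypothesis says that $-\nabla^2h\preceq\nabla^2p\preceq\nabla^2h$ everywhere. We will use the fact that if $S$ is symmetric and $-M\preceq S\preceq M$, then $S=M^{1/2}UM^{1/2}$ with $\|U\|_2\le1$, and so
\begin{equation}\label{eq:cs}
(x^TSy)^2\le(x^TMx)(y^TMy).
\end{equation}
For $n=2$ we have $-A\preceq T\preceq A$, and \eqref{eq:cs} gives the claim.

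For $n\ge3$, take vectors $v=(v_1,\dots,v_{n-2})$ and a point $t$ in the unit ball of $\R^{n-2}$. Define
\[
H_p(t;v)=\E_g\nabla^2p\Big(\sum_\ell t_\ell v_\ell+\sqrt{1-\|t\|^2}\;g\Big),
\]
and define $H_h$ in the same way. Odd moments of $g$ vanish, so these are polynomials in $(t,v)$, of degree at most $2k$ in $t$. The square root enters only through powers of $1-\|t\|^2$, and every monomial of $\|t\|^2$ is a square. Replacing the square root by $1$ therefore does not change the coefficient of $t_1\cdots t_{n-2}$. In $H_p$, that coefficient is the matrix $T(v_1,\dots,v_{n-2},\cdot,\cdot)$. By interpolation, there are nodes $t^\beta$ in the unit ball and weights $w_\beta$, depending only on $n$ and $k$, such that
\[
T(v_1,\dots,v_{n-2},\cdot,\cdot)=\sum_\beta w_\beta H_p(t^\beta;v).
\]
Let $M(v)=\sum_\beta|w_\beta|H_h(t^\beta;v)$. Then $M(v)$ is PSD, and
\[
-M(v)\preceq T(v_1,\dots,v_{n-2},\cdot,\cdot)\preceq M(v).
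\]
When the $v_\ell$ are independent standard Gaussians, the argument of the Hessian in $H_h$ is a standard Gaussian. Hence $\E M(v)=(\sum_\beta|w_\beta|)A$. Finally, set
\[
M_1=\dots=M_n=\sum_{a<b}M\big((g_c)_{c\ne a,b}\big).
\]
By the symmetry of $T$ and \eqref{eq:cs}, these matrices show that $T$ is dominated by $(CA,\dots,CA)$ with $C=\binom n2\sum_\beta|w_\beta|$.
\end{proof}

\end{document}
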